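# A Short Proof for Simultaneous Inference in Non-Sparse High-Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Li and Zhang (2022) proposed a max-type test for a group of coefficients in a high-dimensional linear model that need not be sparse. Their main theorem states that its Type I error tends to the nominal level. We give a short, self-contained proof. The critical value is represented through Gaussian multipliers. Two independent multiplier vectors are nearly orthonormal, and orthonormal projections of a Gaussian design are exactly independent, so a second-moment calculation locates the critical value. The proof needs no error bound for the estimated covariance matrix, no Gaussian comparison inequality and no restricted eigenvalue theorem. It covers groups of every size under the stated condition $\log p=o(\sqrt n)$. The power theorem and the two-sample theorems follow from the same estimates.

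**Keywords:** High-dimensional linear models, Non-sparse models, Group of parameters, Modified Dantzig Selector, Gaussian multipliers

**MSC Classification:** 62F03, 62F05, 62J15

## 1 Introduction

Regression problems with far more covariates than observations are now routine, and most methods for them assume that few coefficients are nonzero. Candès and Tao (2007) and Bickel et al. (2009) studied estimation by the Dantzig selector under this assumption. Zhang and Zhang (2014) and van de Geer et al. (2014) obtained tests by correcting the bias of the Lasso.

Zhu and Bradic (2016a, 2016b) showed that the sparsity requirement can be moved from the coefficients to the design. The first paper introduced the Modified Dantzig Selector (MDS), and the second constructed a two-sample test with a simulated Gaussian critical value. Shi et al. (2022) combined these ideas to test

$$H_0:\ \beta_G=\beta_G^0$$

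for a group $G\subseteq\{1,\dots,p\}$. Their main result, Theorem 1, says that the test has asymptotic size $\alpha$. Its proof is in a supplement that we have not seen, so we compare our argument with the outline in their main text and with the scheme of Zhu and Bradic (2016b) that this outline follows.

That scheme first approximates the statistic by the maximum norm of an $N(0,Q)$ vector. It then bounds the entries of $\hat Q-Q$ for an estimator $\hat Q$, and finally compares the maxima under $N(0,\hat Q)$ and $N(0,Q)$. When $|G|$ grows, the last step requires a Gaussian comparison theorem. Chernozhukov et al. (2015) proved one by interpolation and smoothing; at the entrywise rate $\sqrt{n^{-1}\log p}$ and with $|G|\asymp p$, it requires $\log^5p=o(n)$. Lopes and Masini (2026) proved a sharper one, which still requires somewhat more than $\log^3p=o(n)$. In fact this entrywise rate alone cannot give the whole range $\log p=o(\sqrt n)$; see Section S.5.

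We remove the last two steps. Let $\hat U$ be the matrix of design residuals, so that $\hat Q=\hat U^T\hat U/n$. The statistic is $\|\hat U^Ta\|_\infty$ for a unit vector $a$, and the critical value is a conditional quantile of $\|\hat U^Tg\|_\infty$ for $g\sim N(0,I_n/n)$. A single Hölder inequality replaces $\hat U$ by its Gaussian population version in both expressions. Orthonormalizing two copies of $g$ then makes the two resulting maxima exactly independent, and this forces the critical value to concentrate.

The individual devices are known.

- The independence argument for the statistic is that of Zhu and Bradic (2016b) and Shi et al. (2022). Gaussian multipliers are used as in Chernozhukov et al. (2013).
- The use of two copies is due to Hoeffding (1952). Dümbgen and Zerial (2011) combined it with the near-orthonormality of Gaussian vectors to study random projections, and Bücher and Kojadinovic (2019) applied it to the bootstrap.
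- Lemma 1 is the cone argument of Candès and Tao (2007), with the entrywise shortcut of van de Geer and Bühlmann (2009).
- Lemma 2 is a version of the surface area arguments of Ball (1993) and Nazarov (2003). Vijaykumar (2026) gives related density bounds.

Our contribution is to combine them so that covariance comparison is unnecessary. Every lemma is proved in full.

Section 2 describes the one-sample test and states its size and power. Section 3 treats two samples, and Section 4 concludes. The proofs are in the supplementary information at the end.

## 2 One-sample simultaneous inference

### 2.1 Notations

The $j$-th column of a matrix $A$ is $A_j$, and $\|A\|_\infty$ is its largest absolute entry. The number of nonzero entries of a vector $v$ is $\|v\|_0$. We put

$$k=|G|,\qquad \lambda=\sqrt{n^{-1}\log p}.$$

Limits are taken as $n,p\to\infty$. The group may depend on $n$, with any $1\le k\le p$. "With high probability" means with probability tending to one.

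### 2.2 Restructured statistical model

We observe

$$Y=X\beta+\varepsilon, \tag{2.1}$$

where the $n$ rows of $X$ are independent $N(0,\Sigma)$ vectors. The error $\varepsilon$ is independent of $X$, with $E\varepsilon_i=0$ and $E\varepsilon_i^2=\sigma_\varepsilon^2\in(0,\infty)$. Write

$$Z=X_G,\quad W=X_{-G},\quad \theta=\beta_{-G},\quad h=\beta_G-\beta_G^0,\quad V=Y-Z\beta_G^0 .$$

If $k=p$, all terms involving $W$ are zero. The population regression of $Z$ on $W$ is

$$Z=W\pi+U. \tag{2.2}$$

Since the design is Gaussian, $U$ is independent of $(W,\varepsilon)$ and has independent $N(0,Q)$ rows, where $Q^{-1}$ is the $G\times G$ block of $\Sigma^{-1}$. Substitution gives

$$V=W(\theta+\pi h)+e,\qquad e=Uh+\varepsilon. \tag{2.3}$$

Under $H_0$ we have $h=0$, so $U$ is independent of $(V,W)$.

Let $\Sigma_W$ be the covariance matrix of a row of $W$. Let $\sigma_v,\sigma_e,\sigma_{z,j},\sigma_{u,j}$ be the standard deviations of the entries of $V,e,Z_j,U_j$.

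### 2.3 Modified Dantzig Selector

Given tuning parameters $\eta>0$ and $\rho_0\in(0,1)$, the MDS for a response $H\in\mathbb R^n$ minimizes $\|b\|_1$ over $(b,\rho)\in\mathbb R^{p-k}\times[\rho_0,1]$ subject to

$$\|W^T(H-Wb)\|_\infty\le\eta\rho\sqrt n\,\|H\|_2,\qquad H^T(H-Wb)\ge\rho_0\rho\|H\|_2^2/2. \tag{2.4}$$

A minimizer exists whenever the constraints can be met. Ties are broken by a measurable rule that uses only $(H,W)$. Taking $H=V$ defines $\tilde\theta$, and taking $H=Z_j$ defines the column $\tilde\pi_j$ of $\tilde\pi$.

We set $\tilde\pi_j=0$ if its program is infeasible; with high probability this happens for no $j$. We write $\mathcal A$ for the event that $V\ne0$ and $\tilde\theta$ exists. This event depends only on $(V,W)$.

### 2.4 Simultaneous test

Put $\hat e=V-W\tilde\theta$, $\hat U=Z-W\tilde\pi$ and $\hat Q=\hat U^T\hat U/n$. On $\mathcal A$, the second constraint in (2.4) and the Cauchy–Schwarz inequality give $\|\hat e\|_2\ge\rho_0\rho\|V\|_2/2>0$. By the first constraint, the unit vector $a=\hat e/\|\hat e\|_2$ therefore satisfies

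$$\|W^Ta\|_\infty\le2\eta\sqrt n/\rho_0. \tag{2.5}$$

With $\hat\sigma_e=\|\hat e\|_2/\sqrt n$, the statistic of Shi et al. (2022) is

$$T_n=n^{-1/2}\hat\sigma_e^{-1}\|\hat U^T\hat e\|_\infty=\|\hat U^Ta\|_\infty. \tag{2.6}$$

Outside $\mathcal A$ this expression is undefined. There we set $T_n=0$ and let $a$ be a fixed unit vector.

Let $\Gamma(x;A)=P(\|\xi\|_\infty\le x)$ for $\xi\sim N(0,A)$. The test rejects when $T_n$ exceeds

$$\hat c_\alpha=\Gamma^{-1}(1-\alpha;\hat Q)=\inf\{x:\Gamma(x;\hat Q)\ge1-\alpha\}.$$

### 2.5 Theoretical results

The assumptions are numbered as in Shi et al. (2022).

**Assumption 2.1.**

(i) The design is Gaussian, as in (2.1).

(ii) The eigenvalues of $\Sigma$ lie in $(c,d)$ for constants $0<c<d<\infty$.

(iii) $s_\pi=\max_{j\in G}\|\pi_j\|_0=o\big(\sqrt{n/\log^3p}\big)$.

(iv) $s_\pi\|h\|_0+\|\theta\|_0=o(\sqrt n/\log p)$.

(v) $E|\varepsilon_i|^{2+\delta}<\kappa_1$ for constants $\delta,\kappa_1>0$.

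(vi) $\|Qh\|_\infty\ge\lambda(K_1\|h\|_2+K_2)$, where $K_1=3d$ and $K_2=3\sqrt d\,\kappa_1^{1/(2+\delta)}$.

By (ii), the eigenvalues of $\Sigma_W$ and $Q$ also lie in $(c,d)$. Conditions (iv)–(vi) concern power only. The original paper leaves $K_1,K_2$ unspecified, and our values involve the scale $d$ of the design. When $k$ is fixed, or $\log k=o(\log p)$, any positive constants will do.

We also spell out the conventions under which the MDS is used.

**Assumption 2.2.** The number $\rho_0\in(0,1)$ is fixed, and:

(a) $\eta\asymp\lambda$ with $\eta\ge3\sqrt d\,\lambda$, and $\rho_0\le\sigma_{u,j}/\sigma_{z,j}$ for all $j\in G$;

(b) $\rho_0\le\sigma_e/\sigma_v$, and $\|\varepsilon\|_2^2/(n\sigma_\varepsilon^2)\to1$ in probability.

The inequalities for $\rho_0$ are part of the definition of the MDS in Shi et al. (2022). The one in (a) holds whenever $\rho_0\le\sqrt{c/d}$. The limit in (b) holds for i.i.d. errors with a fixed distribution.

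The original paper writes $\eta\asymp\lambda$ without specifying a constant. A lower bound proportional to $\sqrt d$ is unavoidable, since otherwise $T_n$ can be undefined with high probability (Section S.5). The proof allows any constant larger than $2$ in place of $3$. We make no claim for smaller constants.

**Theorem 1.** *Let Assumptions 2.1(i)–(iii) and 2.2(a) hold, and let $\log p=o(\sqrt n)$. Under $H_0$, for every $\alpha\in(0,1)$,*

$$P\big(T_n>\Gamma^{-1}(1-\alpha;\hat Q)\big)=\alpha P(\mathcal A)+o(1). \tag{2.7}$$

*Hence the rejection probability tends to $\alpha$ whenever the statistic is defined with high probability. This is the case under Assumption 2.2(b).*

This contains Theorem 1 of Shi et al. (2022), which takes the existence of the statistic for granted. Formula (2.7) puts no condition on $\theta$, and it uses nothing about $\varepsilon$ except independence from $X$. We next state the power.

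**Theorem 2.** *Let Assumptions 2.1 and 2.2 hold, and let $\log p=o(\sqrt n)$. Then, for every $\alpha\in(0,1)$,*

$$P\big(T_n>\Gamma^{-1}(1-\alpha;\hat Q)\big)\to1 .$$

## 3 Two-sample partial equivalence inference

### 3.1 Partial equivalence inference

Consider two independent samples of size $n$,

$$Y_A=X_A\beta_A+\varepsilon_A,\qquad Y_B=X_B\beta_B+\varepsilon_B,$$

each of the form (2.1), and the hypothesis $H_0:\beta_{A,G}=\beta_{B,G}$. Following Shi et al. (2022), set

$$Z=X_{A,G}-X_{B,G},\qquad W=(X_{A,G}+X_{B,G},\,X_{A,-G},\,X_{B,-G}).$$

Adding the two samples gives

$$Y_A+Y_B=Z\gamma_*+W\theta_*+\varepsilon_*, \tag{3.1}$$

where $\gamma_*=(\beta_{A,G}-\beta_{B,G})/2$ and $\varepsilon_*=\varepsilon_A+\varepsilon_B$. The vector $\theta_*$ stacks $(\beta_{A,G}+\beta_{B,G})/2$, $\beta_{A,-G}$ and $\beta_{B,-G}$. Let $S_n$, $\hat D$ and $\mathcal A_*$ denote $T_n$, $\hat Q$ and $\mathcal A$ for the test of $\gamma_*=0$ in (3.1).

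### 3.2 Theoretical results

Suppose that both design covariance matrices have eigenvalues in $(c,d)$. In the next two theorems, Assumptions 2.1 and 2.2 refer to model (3.1), with $(2p,2d,\gamma_*,\varepsilon_*)$ in place of $(p,d,h,\varepsilon)$.

**Theorem 3.** *Let Assumptions 2.1(iii) and 2.2(a) hold, and let $\log p=o(\sqrt n)$. Under $H_0$, for every $\alpha\in(0,1)$,*

$$P\big(S_n>\Gamma^{-1}(1-\alpha;\hat D)\big)=\alpha P(\mathcal A_*)+o(1).$$

*Under Assumption 2.2(b), the limit is $\alpha$.*

**Theorem 4.** *Let Assumptions 2.1(iii)–(vi) and 2.2 hold, and let $\log p=o(\sqrt n)$. Then $P\big(S_n>\Gamma^{-1}(1-\alpha;\hat D)\big)\to1$ for every $\alpha\in(0,1)$.*

## 4 Conclusion

The size theorem of Shi et al. (2022) follows from an $\ell_1$ bound for the MDS, a density bound for a Gaussian maximum, and two moments. Each rate condition pays for one approximation. The sparsity of $\pi$ allows $\hat U$ to be replaced by $U$, and $\log p=o(\sqrt n)$ allows two Gaussian vectors to be replaced by an orthonormal pair. The argument relies on the Gaussian design, which the original theorem also assumes.

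## Supplementary information

### S.1 Technical lemmas

We use three textbook bounds.

- If $N$ is standard normal, then $P(|N|>t)\le t^{-1}e^{-t^2/2}$ for $t>0$.
- A centered Gaussian vector $\zeta\in\mathbb R^k$ with variances at most $\tau^2$ satisfies $E\|\zeta\|_\infty\le\tau\sqrt{2\log(2k)}$ (Boucheron et al., 2013, Section 2.5).
- $P(|\chi_n^2/n-1|>t)\le2e^{-nt^2/8}$ for $0<t<1$ (Wainwright, 2019, Example 2.11).

Let $M$ be $W$ or $U$, and let $x\in\mathbb R^n$ be independent of $M$. Conditioning on $x$ and summing the first bound over the columns gives

$$P\big(\|M^Tx\|_\infty>2\sqrt{d\log p}\,\|x\|_2\big)\le\frac1{p\sqrt{\log p}}. \tag{S.1}$$

Also, with high probability, all columns $A,B$ of $(Z,W,U)$ satisfy

$$|A^TB-E(A^TB)|\le5n\lambda\,\sigma_A\sigma_B, \tag{S.2}$$

where $\sigma_A,\sigma_B$ are the standard deviations of their entries. To see this, scale so that $\sigma_A=\sigma_B=1$ and write $4A^TB=\|A+B\|_2^2-\|A-B\|_2^2$. The two squared norms are multiples of $\chi^2_n$ variables, with multipliers summing to $4$. By the third bound with $t=5\lambda\to0$, a given pair violates (S.2) with probability at most $4p^{-25/8}$. There are at most $4p^2$ pairs.

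The first lemma is deterministic.

**Lemma 1.** *Let $H=Wb+r$ and $\eta\ge3\sqrt d\,\lambda$. Let $\sigma_H,\sigma_r>0$ satisfy $\rho_0\le\sigma_r/\sigma_H\le1$, and suppose that*

$$\frac{\|H\|_2^2}{n\sigma_H^2},\ \frac{\|r\|_2^2}{n\sigma_r^2},\ \frac{H^Tr}{n\sigma_r^2}\in\Big[\frac34,\frac54\Big],\qquad \|W^Tr\|_\infty\le2\sqrt{d\log p}\,\|r\|_2. \tag{S.3}$$

*Then $b$ is feasible for (2.4). If also $\|W^TW/n-\Sigma_W\|_\infty\le5d\lambda$ and $40d\lambda\|b\|_0\le c$, then for every solution $\tilde b$, the difference $\nu=\tilde b-b$ satisfies*

$$\|W^TW\nu\|_\infty\le3n\eta\sigma_H,\qquad \|\nu\|_1\le24\|b\|_0\,\eta\sigma_H/c .$$

*Proof.* Take $\rho=\sigma_r/\sigma_H$. Then $\|r\|_2\le\sqrt{5/3}\,\rho\|H\|_2$, and the first constraint holds because $2\sqrt{5/3}<3$. The second holds because $\rho_0\rho\|H\|_2^2/2\le\frac58n\sigma_r^2\le H^Tr$.

Both $b$ and $\tilde b$ satisfy the first constraint with some $\rho\le1$. Hence $\|W^TW\nu\|_\infty\le2\eta\sqrt n\|H\|_2\le3n\eta\sigma_H$.

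Let $S$ be the support of $b$, and let $m=|S|$. From $\|\tilde b\|_1\le\|b\|_1$ we get $\|\nu_{-S}\|_1\le\|\nu_S\|_1$, so $\|\nu\|_1^2\le4m\|\nu\|_2^2$. Therefore

$$c\|\nu\|_1^2\le4m\,\nu^T\Sigma_W\nu\le4m\|\nu\|_1\big(3\eta\sigma_H+5d\lambda\|\nu\|_1\big)\le12m\eta\sigma_H\|\nu\|_1+\frac c2\|\nu\|_1^2,$$

which gives the last claim. ∎

From now on, $F=\Gamma(\cdot\,;Q)$. Since $Q$ is nonsingular, $F$ is a continuous increasing bijection from $[0,\infty)$ to $[0,1)$.

**Lemma 2.** *The function $F$ is Lipschitz with constant $\sqrt{2\log(2k)/c}=O(\sqrt{\log p})$.*

*Proof.* Let $\xi\sim N(0,Q)$ have density $\varphi$. Almost surely, the maximum of the $|\xi_j|$ is attained at a single index. By Fubini's theorem, the density of $\|\xi\|_\infty$ at $t$ is thus the sum of the integrals of $\varphi$ over the $2k$ faces of the cube $[-t,t]^k$.

At a point $x$ of a face with outward unit normal $w$,

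$$\varphi(x)=-\int_0^\infty w^T\nabla\varphi(x+sw)\,ds\le\int_0^\infty\|\nabla\varphi(x+sw)\|_\infty\,ds,$$

because $w$ is a signed coordinate vector. The $2k$ prisms swept out by these outward rays have disjoint interiors. Since $\nabla\varphi(x)=-Q^{-1}x\,\varphi(x)$, the density is at most

$$\int_{\mathbb R^k}\|\nabla\varphi(x)\|_\infty\,dx=E\|Q^{-1}\xi\|_\infty\le\sqrt{2\log(2k)/c}.$$

The last inequality holds because $Q^{-1}\xi\sim N(0,Q^{-1})$ has variances at most $1/c$. ∎

The third lemma shows that the statistic exists. It is not needed for (2.7).

**Lemma 3.** *Under Assumptions 2.1(i)–(ii) and 2.2, $\|e\|_2^2/(n\sigma_e^2)\to1$ in probability, and (S.3) holds for $(H,r)=(V,e)$ with high probability. In particular, $P(\mathcal A)\to1$.*

*Proof.* By (2.3), $V$ is the sum of the independent vectors $W(\theta+\pi h)$, $Uh$ and $\varepsilon$. Each has squared norm equal to its expectation times $1+o_P(1)$. For the first two this is because their entries are i.i.d. Gaussian, and for the third it is Assumption 2.2(b).

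The inner product of any two of these vectors has mean zero and variance at most $n\sigma_v^4\le n\sigma_e^4/\rho_0^4$, so it is $o_P(n\sigma_e^2)$. Thus the three ratios in (S.3) tend to one in probability. The remaining inequality follows from (S.1), since $e$ is independent of $W$. Lemma 1 now gives feasibility. ∎

### S.2 Proof of Theorem 1

Let $g_1,g_2\sim N(0,I_n/n)$ be independent of each other and of the data.

**Step 1: replacing $\hat U$ by $U$.** Apply (S.2), and apply (S.1) to each of the at most $p$ vectors $x=U_j$. With high probability, (S.3) then holds for all the pairs $(H,r)=(Z_j,U_j)$, since their three ratios are within $5\lambda/\rho_0$ of one. The entrywise condition of Lemma 1 is part of (S.2), and $s_\pi\lambda\to0$. Hence

$$\max_{j\in G}\|\tilde\pi_j-\pi_j\|_1=O_P(s_\pi\lambda).$$

We have $\|W^Tx\|_\infty=O_P(\sqrt{\log p})$ for $x=g_1,g_2$ by (S.1), and for $x=a$ on $\mathcal A$ by (2.5). For these vectors, Hölder's inequality and Assumption 2.1(iii) give

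$$\|(\hat U-U)^Tx\|_\infty\le\max_{j\in G}\|\tilde\pi_j-\pi_j\|_1\,\|W^Tx\|_\infty=O_P\big(s_\pi\lambda\sqrt{\log p}\big)=o_P\big(1/\sqrt{\log p}\big). \tag{S.4}$$

**Step 2: the critical value.** Let $q_1,q_2$ be the Gram–Schmidt orthonormalization of $g_1,g_2$. The quantities $\|g_i\|_2-1$ and $g_2^Tq_1$ are $O_P(n^{-1/2})$, so $\|g_i-q_i\|_2=O_P(n^{-1/2})$. By (S.1) and $\log p=o(\sqrt n)$,

$$\|U^T(g_i-q_i)\|_\infty=O_P(\lambda)=o_P\big(1/\sqrt{\log p}\big).$$

Together with (S.4) and Lemma 2, this gives

$$R_i:=F(\|\hat U^Tg_i\|_\infty)=F(\|U^Tq_i\|_\infty)+o_P(1),\qquad i=1,2.$$

The pair $q_1,q_2$ is orthonormal and independent of $U$, so $U^Tq_1$ and $U^Tq_2$ are independent $N(0,Q)$ vectors. Consequently $(R_1,R_2)$ converges in law to a pair of independent uniform variables on $(0,1)$.

Given the data, $\hat U^Tg_1$ and $\hat U^Tg_2$ are independent $N(0,\hat Q)$ vectors. Thus $R_1,R_2$ are conditionally i.i.d., with distribution function $\hat H(t)=\Gamma(F^{-1}(t);\hat Q)$. For each $t\in(0,1)$,

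$$E\hat H(t)=P(R_1\le t)\to t,\qquad E\big[\hat H(t)^2\big]=P(R_1\le t,\ R_2\le t)\to t^2 .$$

By Chebyshev's inequality, $\hat H(t)\to t$ in probability.

If $0<t<1-\alpha<t'<1$, then with high probability $\hat H(t)<1-\alpha<\hat H(t')$, which implies $t\le F(\hat c_\alpha)\le t'$. We have proved that

$$F(\hat c_\alpha)\to1-\alpha\quad\text{in probability}. \tag{S.5}$$

**Step 3: the statistic.** Under $H_0$, the matrix $U$ is independent of $(V,W)$, while $a$ and $\mathcal A$ are determined by $(V,W)$. Given $(V,W)$, the vector $U^Ta$ is therefore $N(0,Q)$. So $\omega=F(\|U^Ta\|_\infty)$ is uniform on $(0,1)$ and independent of $\mathcal A$.

On $\mathcal A$, (S.4) and Lemma 2 give $F(T_n)=\omega+o_P(1)$. Outside $\mathcal A$ the test does not reject. Since $F$ is strictly increasing on $[0,\infty)$, (S.5) yields

$$P(T_n>\hat c_\alpha)=P\big(\mathcal A\cap\{\omega>1-\alpha+o_P(1)\}\big)=\alpha P(\mathcal A)+o(1).$$

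This is (2.7). The last assertion of the theorem is Lemma 3. ∎

### S.3 Proof of Theorem 2

Steps 1 and 2 did not use $H_0$, so (S.4) and (S.5) remain valid. By (S.1) with a fixed unit vector, $F(2\sqrt{d\log p})\to1$. Hence $\hat c_\alpha\le2\sqrt{d\log p}$ with high probability.

Put $b=\theta+\pi h$, $m=\|b\|_0$ and $\nu=\tilde\theta-b$. Assumption 2.1(iv) gives $m\lambda\to0$ and $\sqrt n\,m\lambda^2\to0$. By Lemmas 1 and 3, (S.2) and $\sigma_v\le\sigma_e/\rho_0$,

$$\|\nu\|_1=O_P(m\lambda\sigma_e),\qquad \|W\nu\|_2^2\le\|\nu\|_1\|W^TW\nu\|_\infty=o_P(n\sigma_e^2).$$

Therefore $\hat e=e-W\nu$ has norm $\sqrt n\,\sigma_e(1+o_P(1))$.

Choose $j$ with $|(Qh)_j|=\|Qh\|_\infty$. By (S.2),

$$|U_j^TW\nu|\le5dn\lambda\|\nu\|_1=o_P(\sqrt n\,\sigma_e).$$

The variable $U_j^Te$ has mean $n(Qh)_j$ and variance $n\{Q_{jj}\sigma_e^2+(Qh)_j^2\}\le2dn\sigma_e^2$. Chebyshev's inequality and (S.4) now give

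$$T_n\ge|U_j^Ta|-o_P(1)\ge(1+o_P(1))\frac{\sqrt n\,\|Qh\|_\infty}{\sigma_e}-O_P(1).$$

By (v), $\sigma_e\le\sqrt d\,\|h\|_2+\kappa_1^{1/(2+\delta)}$. By (vi), it follows that $\sqrt n\|Qh\|_\infty/\sigma_e\ge3\sqrt{d\log p}$. Thus $T_n>\hat c_\alpha$ with high probability. ∎

For arbitrary positive $K_1,K_2$, the same ratio is at least a positive multiple of $\sqrt{\log p}$. On the other hand, (S.5) and Markov's inequality give $\hat c_\alpha=O_P(\sqrt{\log(2k)})$. This proves the remark on small groups made after Assumption 2.1.

### S.4 Proofs of Theorems 3 and 4

A row of $(Z,W)$ is the image of a row of $(X_A,X_B)$ under an invertible linear map whose singular values lie in $\{1,\sqrt2\}$. It is therefore centered Gaussian, with covariance eigenvalues in $(c,2d)$. The error $\varepsilon_*$ is independent of $(Z,W)$. So (3.1) is an instance of (2.1) with $2p$ covariates, and Theorems 1 and 2 apply. ∎

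### S.5 Remarks on the conditions

These examples explain the formulation and are not used in the proofs.

**The constant in $\eta$ must depend on the scale of the design.** Fix $A>0$ and $\rho_0$, and let $\eta=A\lambda$. Take $k=1$, $p=n^3$ and $\Sigma=\tau^2I_p$ with $\tau>2A/\rho_0$. For a fixed unit vector $x$ and large $n$,

$$P\big(\|W^Tx\|_\infty\le\tau\sqrt{\log p}\big)\le\exp\{-(p-1)p^{-3/5}\}.$$

The unit sphere has a $1/n$-net with at most $(3n)^n$ points, and $\max_j\|W_j\|_2\le2\tau\sqrt n$ with high probability. By a union bound, with high probability every unit vector satisfies $\|W^Tx\|_\infty\ge\tau(\sqrt{\log p}-2/\sqrt n)$. This contradicts (2.5), so $P(\mathcal A)\to0$.

**Uncorrelated errors do not ensure that the statistic exists.** Let $h=0$ and $\theta=0$. Let $\varepsilon$ be zero with probability $1/2$ and $N(0,2I_n)$ otherwise. Its entries are uncorrelated with unit variance, but (2.6) reads $0/0$ half of the time. This is the reason for the factor $P(\mathcal A)$ in (2.7).

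**An entrywise covariance rate is not enough.** Take $k=p$, $Q=I_p$ and $Q'=(1+\lambda)I_p$, and define $x$ by $\Gamma(x;Q)=1/2$. Then $x^2\sim2\log p$ and $pP(|N|>x)\to\log2$. If $n=o(\log^3p)$, then $\lambda x^2\to\infty$, so $pP(|N|>x/\sqrt{1+\lambda})\to\infty$. Hence $\Gamma(x;Q')\to0$, although $\|Q'-Q\|_\infty=\lambda$. Theorem 1 allows this regime when $\pi=0$ and $\log p=o(\sqrt n)$.
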